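\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Randomized Block Coordinate
Iterative Regularized Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by ill-posed problems in high dimensions, Kaushik and Yousefian
introduced a randomized block coordinate iterative regularized gradient scheme
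(RB-IRG). It minimizes a strongly convex function over the minimizers of a
convex function, and neither function has to be differentiable. Their main
theorem states that the averaged iterates converge almost surely to the
solution, and that the expected inner level error is $\cO(1/N^{0.5-\delta})$.
Their proof tracks the solutions of a sequence of regularized problems, and
obtains the rate by a second argument. We derive both statements from one
pathwise inequality, which follows from Doob's maximal inequality and summation
by parts. The regularized solutions play no role, and strong convexity serves
only to make the solution unique. The same proof allows nonuniform block
sampling and shows that the rate also holds almost surely.
\end{abstract}

\section{Introduction}

The subject of this paper is the bilevel problem
\begin{equation}\label{P}\tag{$P^g_f$}
\begin{split}
&\text{minimize } g(x)\\
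&\text{s.t.}\quad x\in\argmin\{f(y): y\in X\},
\end{split}
\end{equation}
where $X=\prod_{i=1}^d X_i\subseteq\mathbb{R}^n$ is a product of blocks
$X_i\subseteq\mathbb{R}^{n_i}$. The setting is that of Kaushik and Yousefian
\cite{KY18}.

\begin{assumption}\label{as:problem}
The problem data satisfy:
\begin{itemize}
\item[(a)] Every $X_i$ is nonempty, closed, and convex.
\item[(b)] $f,g:\mathbb{R}^n\to(-\infty,\infty]$ are proper and convex, and $g$
is $\mu$-strongly convex with $\mu>0$.
\item[(c)] $X\subseteq\mathrm{int}(\mathrm{dom}(f)\cap\mathrm{dom}(g))$.
\item[(d)] $X$ is bounded.
\end{itemize}
\end{assumption}

In \cite{KY18}, condition (d) is imposed during the analysis rather than in the
opening assumption. Remark~\ref{rem:bounded} shows that both parts of the main
theorem of \cite{KY18} rely on it and are false without it.

\subsection{Motivating examples}

Two uses of \eqref{P} are discussed in \cite{KY18}.

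\noindent(i) {\bf Nonlinear constraints}: If convex constraints $h_j(x)\le0$
can be met in $X$, then minimizing $g$ subject to them is \eqref{P} with
$f=\sum_j\max\{0,h_j\}$.

\noindent(ii) {\bf Ill-posed inverse problems}: With $f(x)=\|Ax-y\|^2$ and
$g(x)=\|x\|^2$, problem \eqref{P} selects the least squares solution of
smallest norm. In image deblurring, one may take $X$ to be the box of admissible
pixel intensities.

\begin{table*}[t]
\caption{Comparison of almost sure convergence proofs for iterative regularization}
\label{tab}
\centering
\begin{tabular}{c|p{4.3cm}|p{5.7cm}|p{4.1cm}}
\hline
Ref. & Scheme and outer function & Route to a.s. convergence & Route to the rate\\
\hline
\cite{KY18} & RB-IRG; $g$ strongly convex & Tikhonov trajectory,
supermartingale lemma & Second recursion, in expectation\\
\hline
\cite{AY19} & Mirror descent; $g$ strongly convex & Tikhonov trajectory &
Separate analysis, in expectation\\
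\hline
\cite{KY21} & RB-IRG for variational inequalities; $g$ smooth and strongly
convex for the a.s. result & Tikhonov trajectory ($X$ may be unbounded) &
Separate analysis, in expectation, for both levels\\
\hline
\cite{GSH25} & Conditional gradient; $g$ convex, both levels smooth &
Concentration of gradient estimators, union bound, limit points & Same high
probability bounds\\
\hline
{\bf Here} & RB-IRG; $g$ convex & Doob's inequality, limit points & Same
pathwise bounds\\
\hline
\end{tabular}
\end{table*}

\subsection{Existing methods}

The convergence proof in \cite{KY18} follows the approach of \cite{YNS17}. It
compares the iterates with the \emph{Tikhonov trajectory}, formed by the
minimizers of $f+\eta_kg$ over $X$ as $\eta_k\to0$. One has to show that this
trajectory converges, bound its increments, and derive a contraction toward a
moving point. Six conditions on the parameters then allow the use of a
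supermartingale lemma, and the limit is transferred to the averages. The rate
requires a second recursion. The trajectory also underlies the almost sure
results in the later papers \cite{AY19,KY21}.

The closest work to ours is \cite[Prop.~3.2]{KY21}. There, the basic
subgradient inequality is divided by $\eta_k$ to obtain an upper bound on the
\emph{expected} outer level error. We borrow this step. The outer level error
can be negative, however, so that bound does not by itself control sample
paths, and \cite{KY21} treats almost sure convergence separately.

For deterministic schemes, convergence proofs that compare the iterates
directly with the solutions of \eqref{P} are given in
\cite{Cabot05,Solodov07,HS17}. For a stochastic conditional gradient scheme on
smooth problems, Giang-Tran, Shafiee, and Ho-Nguyen \cite{GSH25} bound the
errors of both levels with high probability and then pass to limit points. We
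finish in the same way, but need no concentration estimate or union bound.
Almost sure convergence for smooth $f$ and quadratic $g$, without a boundedness
assumption, is studied in \cite{KWD25,CF26}.

Two other ingredients are standard. The probability weighted distance appears
in \cite{DL15,KY18}. Controlling the accumulated noise first, and then arguing
path by path, is classical in stochastic approximation \cite{KC78}.

\subsection{Main contributions}

(I) We give a short proof of the main theorem of \cite{KY18}, restated below as
Theorem~\ref{thm:main}. The point is that one integrable random variable bounds
all sums of consecutive regularized errors, scaled by the stepsizes
(Lemma~\ref{lem:key}). The averaging weights can then be inserted path by path,
and almost sure convergence comes out of the computation that gives the rate.
(II) The proof dispenses with two conditions of \cite{KY18}, namely uniform
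sampling and the upper bound on $\gamma_0\eta_0$. It also gives almost sure
error bounds for both levels. Table~\ref{tab} compares the arguments.

Section~\ref{sec:alg} recalls the scheme and the textbook facts that we use.
Sections~\ref{sec:conv} and~\ref{sec:rate} contain the whole proof.
Section~\ref{sec:app} is a supplement on the iterates before averaging, and
Section~\ref{sec:concl} concludes.

\noindent{\bf Notation:} We write $x^{(i)}$ for block $i$ of $x$, $\|\cdot\|$
for the Euclidean norm, and $\mathcal{P}_{X_i}$ for the projection onto $X_i$.
The symbol $\tilde\nabla f(x)$ stands for a subgradient of $f$ at $x$, and
``a.s.'' for ``almost surely''. The relation $s_N\asymp t_N$ means that
$s_N/t_N$ stays between two positive constants for $N\ge1$.

\section{Algorithm outline}\label{sec:alg}

\subsection{The scheme RB-IRG}

Algorithm~\ref{alg} is the scheme of \cite{KY18}. Its stepsizes $\gamma_k$ and
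regularization parameters $\eta_k$ are positive and deterministic. We write the
average in closed form; it can also be updated recursively.

\begin{algorithm}
\caption{RB-IRG \cite{KY18}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\in X$ and an exponent $r\in\mathbb{R}$.
\For{$k=0,1,\dots,N-1$}
\State Let $u_k=\tilde\nabla f(x_k)+\eta_k\tilde\nabla g(x_k)$.
\State Draw a block $i_k$ and set
\[
x_{k+1}^{(i)}=
\begin{cases}
\mathcal{P}_{X_i}\big(x_k^{(i)}-\gamma_ku_k^{(i)}\big), & i=i_k,\\
x_k^{(i)}, & i\ne i_k.
\end{cases}
\]
\EndFor
\State Return $\bar x_N=S_N^{-1}\sum_{k=0}^N\gamma_k^rx_k$, where
$S_N=\sum_{k=0}^N\gamma_k^r$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:sample}
The indices $i_k\in\{1,\dots,d\}$ are i.i.d., and
$\pr_i=\mathsf{Prob}(i_k=i)>0$ for every $i$.
\end{assumption}

Let $\cF_k$ be the $\sigma$-field generated by $i_0,\dots,i_{k-1}$. The vectors
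$x_k$ and $u_k$ are $\cF_k$-measurable. Only block $i_k$ of $u_k$ has to be
computed.

\subsection{Preliminaries}

\begin{remark}\label{rem:basic}
On a compact subset of the interior of its domain, a proper convex function is
continuous, and its subdifferentials are nonempty and uniformly bounded
\cite[Chs.~2 and~3]{Beck17}. This applies to $f$ and $g$ on $X$. Hence
$\argmin_Xf$ is nonempty, compact, and convex, and $g$ has a minimizer $x^*$ on
it, which is unique by strong convexity. We put $f^*=f(x^*)$ and $g^*=g(x^*)$.
\end{remark}

\begin{remark}\label{rem:bounded}
Assumption~\ref{as:problem}(d) costs no generality relative to \cite{KY18}. The
rate there is derived from \cite[Lemma~6]{KY18}, which assumes (d). The
convergence proof uses a bound $\|\tilde\nabla g\|\le C_g$ on $X$
\cite[Remark~4]{KY18}. This bound implies (d), since for $x,y\in X$,
\begin{align*}
\mu\|x-y\|^2&\le(\tilde\nabla g(x)-\tilde\nabla g(y))^T(x-y)\\
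&\le2C_g\|x-y\|.
\end{align*}
Nor can (d) simply be deleted. Take $X=\mathbb{R}$, $f(x)=x^4+|x|$,
$g(x)=x^2/2+|x|$, $x_0=\gamma_0=1$, $\eta_0=1/2$, and $r=0$ in
Theorem~\ref{thm:main}. Then $|x_{k+1}|\ge(4x_k^2/(k+1)-1)|x_k|$. By induction
$|x_{k+1}|\ge3|x_k|$, so $|\bar x_N|\ge3^N/(2N+2)\to\infty$.
\end{remark}

The following is the only martingale result that we use. Its last assertion is
needed only in Section~\ref{sec:app}.

\begin{lemma}[{\bf Doob}; see {\cite[Chs.~12 and~14]{Williams91}}]\label{lem:doob}
If $\{M_N\}$ is a martingale with $\EXP{M_N^2}\le\sigma^2<\infty$ for all $N$,
then $\EXP{\sup_NM_N^2}\le4\sigma^2$. Moreover, $M_N$ converges a.s.
\end{lemma}

\begin{definition}
The weighted squared distance to $x^*$ and the regularized error at iteration
$k$ are
\begin{align*}
\cL_k&=\textstyle\sum_{i=1}^d\pr_i^{-1}\big\|(x_k-x^*)^{(i)}\big\|^2,\\
\Delta_k&=f(x_k)-f^*+\eta_k\big(g(x_k)-g^*\big).
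\end{align*}
\end{definition}

\section{Convergence analysis of RB-IRG scheme}\label{sec:conv}

The first lemma contains all of the probabilistic work. The random variable $Z$
in it depends neither on $N$ nor on the weights.

\begin{lemma}[{\bf Bound on weighted sums of $\Delta_k$}]\label{lem:key}
Under Assumptions~\ref{as:problem} and~\ref{as:sample}, suppose that
$\{\eta_k\}$ is bounded and $\Gamma=\sum_{k\ge0}\gamma_k^2<\infty$. Then there
is a random variable $Z\ge0$ with $\EXP{Z}<\infty$ such that, on every sample
path,
\begin{equation}\label{eq:key}
\sum_{k=0}^Nc_k\gamma_k\Delta_k\le c_NZ
\end{equation}
for all $N\ge0$ and all weights $0<c_0\le\dots\le c_N$.
\end{lemma}

\begin{proof}
Put $q_k=\pr_{i_k}^{-1}\big(u_k^{(i_k)}\big)^T(x_k-x^*)^{(i_k)}$. Since $X$ and
the subgradients on $X$ are bounded, one deterministic constant $B$ bounds
$\cL_k$, $|q_k|$, and $\pr_{i_k}^{-1}\|u_k\|^2$ for all $k$. Step $k$ changes
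only block $i_k$, and the projection is nonexpansive and fixes that block of
$x^*$. Expanding the square therefore gives
\begin{equation}\label{eq:step}
\cL_{k+1}\le\cL_k-2\gamma_kq_k+B\gamma_k^2.
\end{equation}
Averaging over $i_k$ and using the subgradient inequality,
\[
\bar q_k:=\EXP{q_k\mid\cF_k}=u_k^T(x_k-x^*)\ge\Delta_k.
\]
The martingale $M_N=\sum_{k<N}\gamma_k(\bar q_k-q_k)$ has orthogonal increments
with variances at most $B^2\gamma_k^2$. Thus $\EXP{M_N^2}\le B^2\Gamma$, and by
Lemma~\ref{lem:doob},
\[
Z:=\tfrac12B(1+\Gamma)+2\sup_N|M_N|
\]
is integrable. In terms of $M_k$, inequality \eqref{eq:step} reads
\begin{equation}\label{eq:tele}
\gamma_k\bar q_k\le\tfrac12\big(\cL_k-\cL_{k+1}+B\gamma_k^2\big)+M_{k+1}-M_k.
\end{equation}
Summing, and using $\Delta_k\le\bar q_k$ and $0\le\cL_k\le B$, we get
$\sum_{k=m}^N\gamma_k\Delta_k\le Z$ whenever $0\le m\le N$. Finally, with
$c_{-1}=0$,
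\[
\sum_{k=0}^Nc_k\gamma_k\Delta_k
=\sum_{m=0}^N(c_m-c_{m-1})\sum_{k=m}^N\gamma_k\Delta_k\le c_NZ,
\]
because the differences $c_m-c_{m-1}$ are nonnegative and add up to $c_N$.
\end{proof}

\subsection{Convergence analysis}

\begin{assumption}\label{as:param}
The parameters are $\gamma_k=\gamma_0(k+1)^{-a}$, $\eta_k=\eta_0(k+1)^{-b}$,
and $r\le1$, where $\gamma_0,\eta_0>0$, $a>0.5$, $b>0$, and $a+b<1$.
\end{assumption}

Two choices of the weights in \eqref{eq:key} give one bound for each level of
\eqref{P}.

\begin{lemma}[{\bf Pathwise error bounds}]\label{lem:bounds}
Under Assumptions~\ref{as:problem}--\ref{as:param}, there is a deterministic
constant $C$ such that, for all $N\ge1$,
\begin{align}
f(\bar x_N)-f^*&\le C\big(ZN^{a-1}+N^{-b}\big),\label{eq:f}\\
g(\bar x_N)-g^*&\le CZN^{a+b-1}.\label{eq:g}
\end{align}
\end{lemma}

\begin{proof}
Let $G=g^*-\min_Xg$. From $g(x_k)\ge g^*-G$ and $f(x_k)\ge f^*$, respectively,
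\begin{equation}\label{eq:split}
f(x_k)-f^*\le\Delta_k+G\eta_k,\quad\ g(x_k)-g^*\le\frac{\Delta_k}{\eta_k}.
\end{equation}
Multiply both inequalities by $\gamma_k^r/S_N$ and sum over $k=0,\dots,N$. On
the left, use Jensen's inequality. On the right, use \eqref{eq:key} with the
nondecreasing weights $c_k=\gamma_k^{r-1}$ and $c_k=\gamma_k^{r-1}/\eta_k$,
respectively; Lemma~\ref{lem:key} applies since $a>0.5$. The result is
\begin{align*}
f(\bar x_N)-f^*&\le\frac{\gamma_N^{r-1}}{S_N}Z
+\frac{G}{S_N}\sum_{k=0}^N\gamma_k^r\eta_k,\\
g(\bar x_N)-g^*&\le\frac{\gamma_N^{r-1}}{\eta_NS_N}Z.
\end{align*}
Comparison with an integral gives $\sum_{k=0}^N(k+1)^{-s}\asymp N^{1-s}$ for
each real $s<1$. As $ar<ar+b<1$, we have $S_N\asymp N^{1-ar}$ and
$\sum_{k=0}^N\gamma_k^r\eta_k\asymp N^{1-ar-b}$. Together with
$\gamma_N^{r-1}\asymp N^{a-ar}$ and $\eta_N\asymp N^{-b}$, this yields
\eqref{eq:f} and \eqref{eq:g}.
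\end{proof}

\begin{theorem}[{\bf a.s. convergence of the averages}]\label{thm:as}
Under Assumptions~\ref{as:problem}--\ref{as:param}, $\bar x_N\to x^*$ a.s.
\end{theorem}

\begin{proof}
Almost surely $Z<\infty$, and then the right sides of \eqref{eq:f} and
\eqref{eq:g} tend to zero. By continuity, every limit point $\hat x\in X$ of
$\{\bar x_N\}$ satisfies $f(\hat x)\le f^*$ and $g(\hat x)\le g^*$. So $\hat x$
solves \eqref{P}, that is, $\hat x=x^*$. Since $X$ is compact,
$\bar x_N\to x^*$.
\end{proof}

\section{Rate of convergence}\label{sec:rate}

We can now read off \cite[Theorem~2]{KY18}, with no restriction on
$\gamma_0\eta_0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:problem} and~\ref{as:sample}, run
Algorithm~\ref{alg} with $r<1$ and
\[
\gamma_k=\frac{\gamma_0}{(k+1)^{0.5+0.1\delta}},\qquad
\eta_k=\frac{\eta_0}{(k+1)^{0.5-\delta}},
\]
where $\gamma_0,\eta_0>0$ and $0<\delta<0.5$. Then:
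\begin{itemize}
\item[(i)] $\bar x_N\to x^*$ a.s.
\item[(ii)] $0\le\EXP{f(\bar x_N)}-f^*=\cO\big(1/N^{0.5-\delta}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption~\ref{as:param} holds with $a=0.5+0.1\delta$ and $b=0.5-\delta$,
because $a+b=1-0.9\delta$. So (i) is a case of Theorem~\ref{thm:as}. Since
$\bar x_N\in X$ and $a-1<-b$, inequality \eqref{eq:f} gives
\begin{equation}\label{eq:asrate}
0\le f(\bar x_N)-f^*\le C(Z+1)N^{-b}.
\end{equation}
Taking expectations proves (ii).
\end{proof}

\begin{remark}
By \eqref{eq:asrate}, the rate in (ii) also holds on almost every sample path.
Note too that strong convexity was used only for the uniqueness of $x^*$. If
$g$ is merely convex, let $x^*$ be any solution of \eqref{P}. The same proofs
then give (ii), and show that the distance from $\bar x_N$ to the solution set
tends to zero a.s.
\end{remark}

\section{Application to the non-averaged iterates}\label{sec:app}

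The proof of the main theorem is complete. On the way to that theorem,
\cite{KY18} also shows that $x_k$ itself converges. We recover this from
\eqref{eq:tele}, again without the Tikhonov trajectory. No condition on
$\eta_{k-1}/\eta_k$ or $\gamma_k/\eta_k$ is needed.

\begin{proposition}[{\bf a.s. convergence of the iterates}]\label{prop:last}
Under Assumptions~\ref{as:problem} and~\ref{as:sample}, suppose that
$\eta_k\to0$, $\sum_k\gamma_k^2<\infty$, and $\sum_k\gamma_k\eta_k=\infty$.
Then $x_k\to x^*$ a.s. and in mean square.
\end{proposition}

\begin{proof}
First, $\liminf_k\Delta_k/\eta_k\ge0$ on every path. Otherwise
$\Delta_k\le-\epsilon\eta_k$ along a subsequence, for some $\epsilon>0$. By
\eqref{eq:split}, a limit point of the corresponding iterates would minimize
$f$ over $X$ and have $g\le g^*-\epsilon$, which is impossible.

Put $\nu=\mu\min_i\pr_i$ and $\alpha_k=\nu\gamma_k\eta_k$. Strong convexity
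sharpens the subgradient inequality to
\[
\bar q_k\ge\Delta_k+\tfrac{\mu}{2}\eta_k\|x_k-x^*\|^2
\ge\Delta_k+\tfrac{\nu}{2}\eta_k\cL_k.
\]
By Lemma~\ref{lem:doob}, $M_k$ has a finite limit $M_\infty$ on almost every
path. Fix such a path, and set
\[
R_k=2(M_\infty-M_k)+B\sum_{j\ge k}\gamma_j^2,\qquad W_k=\cL_k+R_k.
\]
Then $R_k\to0$, and \eqref{eq:tele} says that
$W_{k+1}\le W_k-2\gamma_k\bar q_k$. Hence
\[
W_{k+1}\le(1-\alpha_k)W_k+\alpha_k\Big(R_k-\frac{2\Delta_k}{\nu\eta_k}\Big).
\]
Let $\epsilon>0$. For all large $k$, we have $\alpha_k<1$ and the last bracket
is at most $\epsilon$, so $W_{k+1}-\epsilon\le(1-\alpha_k)(W_k-\epsilon)$.
Since $\sum_k\alpha_k=\infty$, iterating gives $\limsup_kW_k\le\epsilon$. Thus
$\cL_k\to0$ a.s. Mean square convergence follows because $X$ is bounded.
\end{proof}

Weighted averages of a convergent sequence share its limit when the total
weight diverges. So Proposition~\ref{prop:last} extends Theorem~\ref{thm:as} to
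every $r$ with $ar\le1$, which covers the full range of
\cite[Theorem~1]{KY18}.

\section{Conclusion}\label{sec:concl}

The almost sure convergence of RB-IRG and its $\cO(1/N^{0.5-\delta})$ rate both
follow from inequality \eqref{eq:key}. One choice of weights bounds the inner
level error, a second bounds the outer level error, and compactness identifies
the limit. The random block selection enters only through a single integrable
random variable, so no separate convergence analysis is required.

\end{document}
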